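\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Lsq}{\Lambda_{\square}}

\begin{document}

\title{With Priors on Two Axes, the Frequency-Selective Vandermonde Decomposition Has No Semidefinite Description}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one dimension, harmonic retrieval with prior frequency intervals is exactly a semidefinite program (SDP). The known multidimensional version needs a rank condition. We ask whether any finite SDP can do without it. For rectangular arrays with at least two elements per axis, we prove that the Toeplitz matrices admitting a frequency-selective Vandermonde decomposition have a semidefinite description in exactly two cases: linear arrays, and planar arrays in which some two-element axis carries no prior. We also prove that, with priors on at least two axes, the frequency-selective atomic norm has no exact SDP on any array, except possibly the $2\times2$ array. A prior can destroy an SDP that exists without it, and this already happens for a pattern of five samples. The cause is an obstruction located at the corners and oblique edges of the prior region.
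\end{abstract}

\section{Introduction}

Radar, array processing and channel estimation all require the frequencies of a few multidimensional (MD) sinusoids to be found from incomplete samples. Atomic norm minimization does this without a grid \cite{candes,tang}. In one dimension (1D) it is a semidefinite program (SDP), because every positive semidefinite (PSD) Toeplitz matrix has a Vandermonde decomposition.

The frequencies are often known to lie in given intervals. In 1D this knowledge costs one more linear matrix inequality, and the resulting frequency-selective (FS) atomic norm still has an exact SDP \cite{mishra,yangxie}. Li, Zhang, Ding and Wang \cite{li} extended the construction to $N_1\times\dots\times N_d$ arrays; see also \cite{li2}. Their MD-FS Vandermonde decomposition, and the exactness of their SDP, require the Toeplitz matrix to have rank below $\min_iN_i$. This condition comes from the theory without priors \cite{yxs}, where sharper thresholds are now known for some arrays \cite{qian}. One might hope to remove it by enlarging the matrices as in \cite{xu}, by adding constraints, or by splitting the intervals into sub-bands.

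For large arrays, a negative answer is to be expected from the work of Scheiderer \cite{scheiderer} and Fawzi \cite{fawzi}. They obtain convex sets with no semidefinite description by shrinking a nonnegative polynomial that is not a sum of squares (SOS) around a generic \emph{interior} point. That argument does not see the prior. In particular, it does not decide $2\times N$ arrays, which have an exact SDP when there is no prior.

This paper shows that the \emph{boundary} of the prior region creates an obstruction of its own, already at the smallest array size. Call an axis \emph{simple} if it has two elements and carries no prior. For rectangular arrays with all $N_i\ge2$ we prove the following.
\begin{itemize}
\item The matrices with an MD-FS Vandermonde decomposition have a semidefinite description if and only if $d=1$, or $d=2$ and some axis is simple (Theorem~\ref{thm:VD}).
\item In these cases the atomic norm has an exact SDP. If at least two axes are not simple, it has none, except possibly on the $2\times2$ array (Theorem~\ref{thm:AN}). This settles the setting of \cite{li}, with a prior on every axis, for all arrays but that one.
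\item There are five sample positions for which the retrieval problem has an exact SDP without a prior on the first axis, and none with it (Corollary~\ref{cor:five}).
\end{itemize}
The negative statements cover SDPs of any finite size, with any auxiliary variables. They concern formulations that are exact for all data. They do not prevent a relaxation from recovering particular sparse signals.

Our proof starts from the factorization and shrinking argument of \cite{scheiderer,fawzi}. At the boundary it leads to sums of squares in fractional powers. Bodirsky, Kummer and Thom \cite{bkt} introduced such sums to decide representability on an orthant, and applied them to $5\times5$ copositive matrices. The new ingredient is the family \eqref{eq:pc}, of degree two in each of two variables, which defeats every choice of fractional power both at a corner and along an oblique edge. It combines Hilbert's idea of perturbing a square with the loss of degree bounds on degenerating curves, a phenomenon studied in \cite{genusone}.

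Section II states the problem. Section III proves the obstruction and derives the results on the Vandermonde decomposition and the atomic norm. Section IV gives examples, and Section V lists what remains open.

\section{Problem Formulation}

Let $\U=\R/\mathbb{Z}$ and $I=\prod_{i=1}^d\{0,\dots,N_i-1\}$, with all $N_i\ge2$. The sinusoid of frequency $\bm f\in\U^d$ is $\bm a(\bm f)=(e^{\ii2\pi\bm k\cdot\bm f})_{\bm k\in I}$. Unless stated otherwise, the prior region is $\F=\F_1\times\dots\times\F_d$. Axis $i$ is \emph{free} if $\F_i=\U$. Otherwise it is \emph{restricted}, and $\F_i\ne\U$ is a finite union of closed intervals of positive length.

The matrices with an MD-FS Vandermonde decomposition form the closed convex cone
\begin{equation}
\cV(\F)=\Big\{\sum_\ell\sigma_\ell\,\bm a(\bm f_\ell)\bm a^H(\bm f_\ell):\sigma_\ell\ge0,\ \bm f_\ell\in\F\Big\}.
\end{equation}
The MD-FS atomic norm $\|\bm x\|_{\mathcal A(\F)}$ is the least value of $\sum_\ell|\sigma_\ell|$ over all decompositions $\bm x=\sum_\ell\sigma_\ell\bm a(\bm f_\ell)$ with $\sigma_\ell\in\mathbb{C}$ and $\bm f_\ell\in\F$. Given samples $\bm y$ on $\Omega\subseteq I$, the retrieval problem is
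\begin{equation}\label{eq:ANM}
\min_{\bm x}\ \|\bm x\|_{\mathcal A(\F)}\quad\text{s.t.}\quad\bm x|_\Omega=\bm y.
\end{equation}
Its optimal value is a norm of $\bm y$, with unit ball
\begin{equation*}
\cB(\Omega,\F)=\operatorname{conv}\{e^{\ii\phi}\bm a(\bm f)|_\Omega:\phi\in\R,\ \bm f\in\F\}.
\end{equation*}

\begin{definition}
A set is \emph{semidefinite representable} (SDR) if it equals $\{\bm\xi:\bm L(\bm\xi,\bm\eta)\succeq0\text{ for some }\bm\eta\}$, where $\bm L$ is a real-affine map into Hermitian matrices. A norm has an \emph{exact SDP} if its unit ball is SDR.
\end{definition}

Affine sections, linear images, sums and closures of SDR sets are SDR \cite{scheiderer}. Hence the definition covers every norm that is the optimal value of an SDP whose objective and constraints are jointly affine in the argument and the variables.

We reduce both questions to sets of moments. For a finite set $\Lambda\subset\mathbb{Z}^d$, let $\cK(\Lambda,\F)$ consist of the vectors $(\int e^{\ii2\pi\bm k\cdot\bm f}d\mu)_{\bm k\in\Lambda}$, where $\mu$ is a probability measure on $\F$.
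\begin{itemize}
\item[(R1)] If $\cV(\F)$ is SDR, so is $\cK(I-I,\F)$. It is the section with unit diagonal.
\item[(R2)] If $\cB(\Omega,\F)$ is SDR, so is $\cK(\Omega-\bm m,\F)$ for each $\bm m\in\Omega$. It is the section $y_{\bm m}=1$, since this equation forces $e^{\ii\phi}=e^{-\ii2\pi\bm m\cdot\bm f}$ in every term of a convex combination.
\item[(R3)] If $\cK(\Lambda,\F)$ is SDR, so is $\cK(\Lambda',\F)$ for $\Lambda'\subseteq\{\bm0\}\cup\pm\Lambda$. Axes not used by $\Lambda'$ can then be deleted.
\end{itemize}
The affine functions on $\cK(\Lambda,\F)$ correspond to the space $\cP(\Lambda)$ of real trigonometric polynomials with frequencies in $\{\bm0\}\cup\pm\Lambda$.

\section{Semidefinite Descriptions with Prior Knowledge}

We first show that a semidefinite description forces certain polynomials to be SOS. We then give polynomials for which this fails, and apply the result to $\cV(\F)$ and to the atomic norm. On $\U^d$, the word semialgebraic refers to the coordinates $\cos2\pi f_i$ and $\sin2\pi f_i$. Basic facts about semialgebraic functions can be found in \cite{bcr}.

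\subsection{From an SDP to Local Sums of Squares}

We start from a known factorization result.

\begin{theorem}[{\cite[Thm.~3.4]{scheiderer}, \cite[Thm.~7]{fawzi}}]\label{thm:fact}
Let $\F$ be closed and semialgebraic, and let $\cK(\Lambda,\F)$ be SDR. There is a finite-dimensional space $\cW$ of real semialgebraic functions on $\F$ such that every $p\in\cP(\Lambda)$ that is nonnegative on $\F$ is a sum of squares of elements of $\cW$.
\end{theorem}

In our notation the argument is as follows. Write $\cK(\Lambda,\F)$ as an affine image of $\{\bm\eta:\bm L(\bm\eta)\succeq0\}$, with $\bm L$ real and strictly feasible. Choose a preimage $\bm\eta(\bm f)$ of the moments of each point mass, semialgebraically in $\bm f$. SDP duality gives $p(\bm f)=\operatorname{Tr}(\bm B\bm L(\bm\eta(\bm f)))+b$ with $\bm B\succeq0$ and $b\ge0$. So we can take $\cW$ to be spanned by $1$ and the entries of $\bm L(\bm\eta(\bm f))^{1/2}$.

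Call a function of small positive $\bm s=(s_1,\dots,s_n)$ \emph{admissible} if its product with some monomial extends analytically to a neighborhood of $\bm0$.

\begin{lemma}\label{lem:zoom}
Let $\cW$ be a finite-dimensional space of admissible functions. Let $D_h\bm s=(h^{w_1}s_1,\dots,h^{w_n}s_n)$, with positive integers $w_i$. For small $h>0$, let $p_h$ be a sum of squares of functions $\varphi\circ D_h$ with $\varphi\in\cW$. If $p_h$ converges uniformly on $[1,2]^n$ to a polynomial $p$ as $h\to0$, then $p$ is a sum of squares of polynomials.
\end{lemma}

\begin{IEEEproof}
Each nonzero germ $\varphi\in\cW$ has a lowest weighted order, and its terms of that order form a Laurent polynomial. Filtering $\cW$ by order gives a basis $\varphi_j$, of orders $o_j$, whose lowest-order parts $\psi_j$ are linearly independent. The vector $\bm\psi_h=(h^{-o_j}\varphi_j\circ D_h)_j$ converges uniformly on $[1,2]^n$ to $\bm\psi=(\psi_j)_j$.

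Write $p_h=\bm\psi_h^T\bm G_h\bm\psi_h$ with $\bm G_h\succeq0$, and integrate over $[1,2]^n$. Since $\int\bm\psi\bm\psi^T\succ0$, the matrices $\bm G_h$ are bounded. A convergent subsequence gives $p=\bm\psi^T\bm G\bm\psi$ with $\bm G\succeq0$. Thus $p$ is a sum of squares of Laurent polynomials. In such a sum the lowest powers of each $s_i$ cannot cancel, so no negative power occurs.
\end{IEEEproof}

Semialgebraic functions are analytic near almost every interior point. At the boundary they become admissible after a power substitution. The next lemma is a form of the Abhyankar--Jung theorem.

\begin{lemma}\label{lem:AJ}
Let $\cW$ be a finite-dimensional space of semialgebraic functions on $(0,\delta)^2$.
\begin{enumerate}
\item[(a)] For all but finitely many $y_0\in(0,\delta)$, there is an integer $n\ge1$ such that $\varphi(s^n,y_0+t)$ is admissible for all $\varphi\in\cW$.
\item[(b)] There are integers $n,M\ge1$ such that $\varphi(s^n,s^{nM}t^n)$ is admissible for all $\varphi\in\cW$.
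\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix a basis of $\cW$. There is a nonzero polynomial $\Delta(x,y)$ with the following property. Where $\Delta\ne0$, each basis function is continuous and is a root of a polynomial $A(x,y,Z)$ whose leading coefficient and discriminant in $Z$ divide $\Delta$.

Near $(0,y_0)$, for all but finitely many $y_0$, $\Delta$ is a power of $x$ times a nonvanishing function. For (b), write $\Delta=y^b(\Delta_0(x)+y\Delta_1(x,y))$ with $\Delta_0\ne0$, and take $M$ larger than the order of $\Delta_0$ at $0$. Then $\Delta(x,x^My')$ is a monomial times a function that does not vanish at the origin.

In both cases the complex roots of $A$ form a finite unramified covering of a small polydisc, with one or two coordinate axes removed. Replace the corresponding coordinates by $n$-th powers, where $(\deg_ZA)!$ divides $n$. The roots become single-valued. They are $O(1/|\Delta|)$, so a monomial multiple of each extends holomorphically by Riemann's theorem. By continuity, the basis function equals one of these roots on the connected set of small positive $(s,t)$.
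\end{IEEEproof}

\subsection{The Obstruction at the Boundary of the Prior}

The following lemma supplies polynomials that are not SOS.

\begin{lemma}\label{lem:nosos}
Let $Q,R\in\R[s,t]$ vanish at the origin. Suppose that $Q$ is irreducible over $\mathbb{C}$ and has a real zero at which $\nabla Q\ne\bm0$. Then $Q^2+2cQ+c^2R$ is not SOS for any sufficiently small $c>0$.
\end{lemma}

\begin{IEEEproof}
Suppose that it is SOS along a sequence $c\to0$. The polynomials being squared lie in the space $\Pi_D$ of degree at most $D=\max(\deg Q,\deg R)$. Let $\bm\rho$ be a basis of a complement of $Q\,\Pi_{D-\deg Q}$ in $\Pi_D$. For small $c$, it also spans a complement of $(Q+c)\Pi_{D-\deg Q}$. Our polynomial equals $(Q+c)^2+c^2(R-1)$. Reducing modulo $Q+c$ and dividing by $c^2$, we get $\bm G_c\succeq0$ with
\begin{equation}\label{eq:oncurve}
R-1=\bm\rho^T\bm G_c\bm\rho\quad\text{on the curve }Q=-c.
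\end{equation}

Near the given real zero, the implicit function theorem gives arcs $\gamma_c:[0,1]\to\{Q=-c\}$ that converge uniformly to a nonconstant arc $\gamma_0$. By irreducibility and B\'ezout's theorem, a polynomial that vanishes on $\gamma_0$ is divisible by $Q$. Hence the entries of $\bm\rho\circ\gamma_0$ are linearly independent. Integrating \eqref{eq:oncurve} along $\gamma_c$ therefore shows that $\bm G_c$ is bounded.

Let $\bm G\succeq0$ be a limit point. Then $R-1-\bm\rho^T\bm G\bm\rho$ vanishes on $\gamma_0$, so it is divisible by $Q$ and vanishes at the origin. This gives $-1=\bm\rho(\bm0)^T\bm G\bm\rho(\bm0)\ge0$, a contradiction.
\end{IEEEproof}

We apply the lemma to the family
\begin{equation}\label{eq:pc}
p_c=q^2+2cq+c^2(x^2+y^2),\qquad q=x+y-xy,
\end{equation}
with $c>0$. It has degree two in each variable, and
\begin{equation}\label{eq:pos}
p_c(x,y)\ge0\quad\text{if }x+y\ge0\text{ or }x^2+y^2\ge1.
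\end{equation}
Indeed, $p_c\ge(q+c)^2$ when $x^2+y^2\ge1$. Inside the unit disc, $x+y\ge0$ implies $q\ge0$: either $xy\le0$, or $x,y\in(0,1)$ and $q=x+y(1-x)$.

Geometrically, one branch of the hyperbola $q=-c$ lies in the half-plane $x+y\ge0$. The other lies outside it, but reaches the origin as $c\to0$. A certificate of bounded complexity on the first branch is then forced to hold at the origin, where it has the wrong sign.

By a \emph{chart} of $\U^2$ we mean coordinates $x=\pm\tan\pi(f_1-\xi_1)$ and $y=\pm\tan\pi(f_2-\xi_2)$.

\begin{definition}
A set $\F\subseteq\U^2$ has a \emph{corner} if, near the origin of some chart, it coincides with $\{x\ge0,\ y\ge0\}$. It has an \emph{oblique edge} if, near the origin of some chart, it coincides with $\{x\ge\beta(y)\}$, where $\beta$ is analytic, semialgebraic and nonconstant, and $\beta(0)=0$.
\end{definition}

\begin{theorem}\label{thm:boundary}
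Let $\Lsq=\{-1,0,1\}^2$. If a closed semialgebraic set $\F\subseteq\U^2$ has a corner or an oblique edge, then $\cK(\Lsq,\F)$ is not SDR.
\end{theorem}

\begin{IEEEproof}
Suppose that it is SDR, and take $\cW$ from Theorem~\ref{thm:fact}. Put $\kappa=(1+x^2)^{-1}(1+y^2)^{-1}$. If $p$ has degree at most two in each of $x$ and $y$, then $\kappa p\in\cP(\Lsq)$.

\emph{Corner.} By \eqref{eq:pos}, $\kappa\,p_c(x/\lambda,y/\lambda')$ is nonnegative on $\F$ for all small $\lambda,\lambda'>0$. It is therefore a sum of squares from $\cW$. Take $n$ and $M$ from Lemma~\ref{lem:AJ}(b). They do not depend on $c$. Substitute
\begin{equation*}
x=(hs)^n,\qquad y=(hs)^{nM}(ht)^n,
\end{equation*}
with $\lambda=h^n$ and $\lambda'=h^{n(M+1)}$. As $h\to0$ we have $\kappa\to1$, so $p_c(s^n,s^{nM}t^n)$ is SOS by Lemma~\ref{lem:zoom}. Putting $t=\tau/s^M$ writes $p_c(s^n,\tau^n)$ as a sum of squares of Laurent polynomials. As before, these are polynomials. This holds for every $c>0$.

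Now apply Lemma~\ref{lem:nosos} with
\begin{equation*}
Q=(1-s^n)\tau^n+s^n,\qquad R=s^{2n}+\tau^{2n}.
\end{equation*}
The coefficients of $Q$ in $\tau$ are coprime, and the reversed polynomial satisfies Eisenstein's criterion at $s-1$. So $Q$ is irreducible. It has a regular real zero at $s^n=\tau^n=2$. This is a contradiction for small $c$.

\emph{Oblique edge.} Apply Lemma~\ref{lem:AJ}(a) to the functions $(u,y)\mapsto\varphi(\beta(y)+u,y)$, $\varphi\in\cW$. Choose a small nonexceptional $y_0$ with $b=\beta'(y_0)\ne0$, and the corresponding $n$. Set
\begin{equation*}
X=(x-\beta(y_0))/\lambda,\qquad Y=-b(y-y_0)/\lambda.
\end{equation*}
For small $\lambda$, Taylor's formula gives $X+Y\ge-C\lambda$ at all points of $\F$ with $X^2+Y^2<1$. Since $p_c$ is locally Lipschitz, \eqref{eq:pos} shows that $\kappa\,(p_c(X,Y)+C_c\lambda)$ is nonnegative on $\F$, for a constant $C_c$ independent of $\lambda$.

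Substitute $\lambda=h^n$, $y=y_0+h^nt$ and $x=\beta(y)+(hs)^n$. Then $Y=-bt$, $X\to s^n+bt$, and $\kappa$ tends to a positive constant. Use Lemma~\ref{lem:zoom} with weights $(1,n)$ and put $\tau=-bt$. It follows that $p_c(s^n-\tau,\tau)$ is SOS for every $c>0$. This time
\begin{equation*}
Q=(1-\tau)s^n+\tau^2,\qquad R=(s^n-\tau)^2+\tau^2.
\end{equation*}
The same criterion, in the variable $s$ and at the prime $1-\tau$, shows that $Q$ is irreducible. It has a regular real zero at $\tau=2$, $s^n=4$. Lemma~\ref{lem:nosos} again gives a contradiction.
\end{IEEEproof}

The edges of a box are not oblique. A shear of the frequencies makes them so, and then one prior is enough.

\begin{corollary}\label{cor:shear}
Let $d=2$ and $\Lambda_4=\{(0,1),(1,0),(1,1),(1,2)\}$. If the first axis is restricted, then $\cK(\Lambda_4,\F)$ is not SDR.
\end{corollary}

\begin{IEEEproof}
In the coordinates $f_1'=f_1+f_2$ and $f_2'=f_2$, the set $\{\bm0\}\cup\pm\Lambda_4$ becomes $\Lsq$. Center a chart at a point where $f_1$ is the left endpoint of a component of $\F_1$ and $f_2$ is interior to $\F_2$. Locally the region is $\{x\ge y\}$, so Theorem~\ref{thm:boundary} applies.
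\end{IEEEproof}

The classification also needs two interior obstructions. They follow the method of \cite{scheiderer,fawzi}, and part (a) is essentially a case of \cite[Thm.~3]{fawzi}.

\begin{lemma}\label{lem:interior}
For every product prior $\F$, the set $\cK(\Lambda,\F)$ is not SDR if (a) $\Lambda=\{-1,0,1\}^3$, or (b) $\Lambda=\{0,1,2\}^2$.
\end{lemma}

\begin{IEEEproof}
Suppose otherwise. After a translation, all functions in $\cW$ are analytic near $\bm f=\bm0$. Recall that the polynomials in an SOS representation of $p$ are supported in half the Newton polytope of $p$ \cite{reznick}.

(a) The Choi--Lam polynomial
\begin{equation*}
C=1+x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2-4x_1x_2x_3
\end{equation*}
is nonnegative by the AM--GM inequality. It is not SOS, since no product of two of $1,x_1x_2,x_2x_3,x_3x_1$ equals $x_1x_2x_3$. With $x_i=\tan\pi f_i$, the nonnegative functions $C(\bm x/h)/\prod_i(1+x_i^2)$ lie in $\cP(\Lambda)$. This contradicts Lemma~\ref{lem:zoom}.

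(b) The Motzkin-type polynomial
\begin{equation*}
S=X^2+Y^4+X^4Y^2-3X^2Y^2
\end{equation*}
is nonnegative for the same reason. It is not SOS, since squares of combinations of $X,Y^2,X^2Y,XY$ have a nonnegative $X^2Y^2$ coefficient. Put $\theta_i=2\pi f_i$, $x=\sin\pi f_1$ and $y=\sin\pi f_2$. The space $\cP(\Lambda)$ contains $1$, $x^2$, $y^4$ and
\begin{align*}
A_1&=y^2\big(1-\cos(\theta_1+\theta_2)\big)/2,\\
A_2&=y^2\big(3-4\cos(\theta_1+\theta_2)+\cos(2\theta_1+\theta_2)\big)/8.
\end{align*}
Since $|e^{\ii\theta_2}-1|=2|y|$, we have $|A_1-x^2y^2|\le|y|^3$ and $|A_2-x^4y^2|\le2|y|^3$ on $\U^2$. Let $X=x/h$ and $Y=y/h^5$, with $h\le1$. Then
\begin{equation*}
X^2+Y^4+h^{-14}A_2-3h^{-12}A_1
\end{equation*}
differs from $S(X,Y)$ by at most $5h|Y|^3$. Adding $5h(1+Y^4)$ gives a nonnegative element of $\cP(\Lambda)$ that tends to $S$ for bounded $(X,Y)$. This contradicts Lemma~\ref{lem:zoom}, with weights $(1,5)$ in the local coordinates $(x,y)$.
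\end{IEEEproof}

\subsection{MD-FS Vandermonde Decomposition at Arbitrary Rank}

We can now decide when linear matrix inequalities characterize the decomposition without a rank condition.

\begin{theorem}\label{thm:VD}
The cone $\cV(\F)$ is SDR if and only if $d=1$, or $d=2$ and at least one axis is simple.
\end{theorem}

\begin{IEEEproof}
\emph{Sufficiency.} The case $d=1$ is Carath\'eodory's theorem and its FS version \cite[Thm.~2, Cor.~1]{yangxie}. Let $d=2$ and let the first axis be simple. The cone of a union is the sum of the cones. So we may assume that $\F_2=\U$, or that $\F_2=[\xi-\omega,\xi+\omega]$ with $0<\omega<1/2$. Put $g=0$ in the first case and $g=\cos2\pi(f_2-\xi)-\cos2\pi\omega$ in the second. Let $n=N_2-1$ and $z_i=e^{\ii2\pi f_i}$.

A Hermitian two-level Toeplitz matrix $\bm T$ defines a linear functional $L$ on $\cP(I-I)$, whose moments are the entries of $\bm T$. We claim that $\bm T\in\cV(\F)$ if and only if
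\begin{equation}\label{eq:LMI}
L(|\varphi_0|^2)\ge0\quad\text{and}\quad L(g|\varphi_1|^2)\ge0
\end{equation}
for all polynomials $\varphi_0,\varphi_1$ in $(z_1,z_2)$ of bidegrees at most $(1,n)$ and $(1,n-1)$. These are two linear matrix inequalities, and they are clearly necessary. By separation, it remains to deduce $L(p)\ge0$ for every $p\in\cP(I-I)$ that is nonnegative on $\F$.

Write $p=u(f_2)+2\Re\{z_1v(f_2)\}$. Because $z_1$ ranges over the whole circle, $u\ge2|v|$ on $\F_2$. Hence
\begin{equation*}
p=\begin{bmatrix}1\\z_1\end{bmatrix}^H\bm H\begin{bmatrix}1\\z_1\end{bmatrix},\qquad
\bm H=\begin{bmatrix}u/2&v\\\bar v&u/2\end{bmatrix}\succeq0\ \text{ on }\F_2.
\end{equation*}
It suffices to write $\bm H=\bm S_0+g\bm S_1$, where $\bm S_j$ is a sum of terms $\bm h\bm h^H$ with $\bm h$ a vector polynomial in $z_2$ of degree at most $n-j$. For $\F_2=\U$ this is the matrix Fej\'er--Riesz theorem.

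For an interval we use the matrix Markov--Luk\'acs theorem \cite{dette}. A real symmetric matrix polynomial of degree at most $2n$ that is PSD on $[-r,r]$ equals $\bm S_0+(r^2-x^2)\bm S_1$, with $\bm S_j$ a sum of terms $\bm h\bm h^T$ and $\deg\bm h\le n-j$. The Hermitian case follows by passing to the real form of the matrix. Apply this to $(1+x^2)^n\bm H$, with $x=\tan\pi(f_2-\xi)$ and $r=\tan\pi\omega$. The function $(r^2-x^2)/(1+x^2)$ is a positive multiple of $g$, and $\bm h(x)/(1-\ii x)^{n-j}$ is a polynomial in $z_2$ of degree at most $n-j$. This proves the claim.

\emph{Necessity.} We use (R1) and (R3). If $d\ge3$, Lemma~\ref{lem:interior}(a) applies. If $d=2$ and neither axis is simple, one of three cases occurs.
\begin{enumerate}
\item[(i)] Both axes have at least three elements. Then Lemma~\ref{lem:interior}(b) applies.
\item[(ii)] Exactly one axis has two elements. It is restricted, and Corollary~\ref{cor:shear} applies with it as the first axis.
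\item[(iii)] Both axes have two elements. Both are restricted, so $\F$ has a corner and Theorem~\ref{thm:boundary} applies.
\end{enumerate}
In each case $\cV(\F)$ is not SDR.
\end{IEEEproof}

Thus, once two axes are restricted, no additional linear matrix inequalities can replace the rank condition of \cite[Thm.~2]{li}.

\subsection{Exact SDPs for the MD-FS Atomic Norm}

An SDP for the atomic norm need not involve a Toeplitz matrix, so Theorem~\ref{thm:VD} does not yet exclude one. The faces of the unit ball given by (R2) do.

\begin{theorem}\label{thm:AN}
\begin{enumerate}
\item[(a)] If $d=1$, or $d=2$ and some axis is simple, then $\|\cdot\|_{\mathcal A(\F)}$ has an exact SDP.
\item[(b)] If at least two axes are not simple, and the array is not the planar $2\times2$ array, then $\|\cdot\|_{\mathcal A(\F)}$ has no exact SDP.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) By Theorem~\ref{thm:VD}, it suffices to check the standard identity
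\begin{equation*}
\|\bm x\|_{\mathcal A(\F)}=\min\Big\{\frac{T_{\bm0\bm0}+t}{2}:\begin{bmatrix}\bm T&\bm x\\\bm x^H&t\end{bmatrix}\succeq0,\ \bm T\in\cV(\F)\Big\}.
\end{equation*}
An optimal decomposition of $\bm x$ gives the feasible point $\bm T=\sum_\ell|\sigma_\ell|\bm a(\bm f_\ell)\bm a^H(\bm f_\ell)$, $t=\sum_\ell|\sigma_\ell|$, whose value is the norm. Conversely, suppose $|\bm z^H\bm a(\bm f)|\le1$ on $\F$. Every feasible point satisfies $|\bm z^H\bm x|^2\le t\,\bm z^H\bm T\bm z\le t\,T_{\bm0\bm0}$. Maximizing over $\bm z$ gives the other inequality.

(b) Suppose that $\cB(I,\F)$ is SDR, and let axes 1 and 2 be non-simple. They fall under one of the cases (i)--(iii) above. In cases (i) and (ii), the frequency sets used there are contained in $I$. So (R2) with $\bm m=\bm0$ and (R3) give a contradiction.

In case (iii) both axes are restricted and $d\ge3$. Take $\bm m=(0,0,1,0,\dots,0)$. By (R2) and (R3), $\cK(\Lambda,\F_1\times\F_2\times\F_3)$ is SDR for $\Lambda=\{0,1\}^2\times\{-1,0\}$. Choose $\alpha$ so that $J=\F_1\cap(\F_3-\alpha)$ has interior points. Take the section on which the moment of index $(1,0,-1)$ equals $e^{-\ii2\pi\alpha}$. It corresponds exactly to the measures supported on $f_3=f_1+\alpha$.

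For these measures, the moment of index $\bm k$ is a fixed multiple of the moment of index $(k_1+k_3,k_2)$ of a measure on $J\times\F_2$. These indices and their negatives fill $\Lsq$. Hence $\cK(\Lsq,J\times\F_2)$ is SDR. But $J\ne\U$ is a finite union of intervals and points, with nonempty interior, so $J\times\F_2$ has a corner. This contradicts Theorem~\ref{thm:boundary}.
\end{IEEEproof}

The boundary obstruction uses very few moments. It therefore survives compressive sampling on arrays of any size.

\begin{corollary}\label{cor:five}
Let $d=2$ and $\Omega_5=\{(0,0)\}\cup\Lambda_4$. If the first axis is restricted and $\Omega$ contains a translate of $\Omega_5$, then the optimal value of \eqref{eq:ANM} has no exact SDP. If the first axis is free and $\Omega$ is a translate of $\Omega_5$, then it has one.
\end{corollary}

\begin{IEEEproof}
The first claim follows from (R2), (R3) and Corollary~\ref{cor:shear}. For the second, translating $\Omega$ does not change $\cB(\Omega,\F)$. The set $\cB(\Omega_5,\F)$ is a projection of the unit ball of the $2\times3$ array, which is SDR by Theorem~\ref{thm:AN}(a).
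\end{IEEEproof}

Replacing a planar prior box by a region of another shape inside it does not help.

\begin{corollary}\label{cor:shape}
Let $\F\subset\U^2$ be the closure of a nonempty open set, contained in a product of two proper closed intervals. Then $\cV(\F)$ is not SDR for any planar array. If the array is not $2\times2$, then $\|\cdot\|_{\mathcal A(\F)}$ has no exact SDP.
\end{corollary}

\begin{IEEEproof}
Otherwise $\cK(\Lsq,\F)$ is SDR, by (R3) together with (R1), or with (R2) for $\bm m=(0,1)$ or $(1,0)$. A point $\bm f$ lies in $\F$ exactly when the moments of its point mass lie in this set. So $\F$ is semialgebraic.

The boundary of $\F$ is then a finite union of points and analytic arcs, with $\F$ on exactly one side of each arc. An arc that is not parallel to an axis gives an oblique edge. If there is no such arc, $\F$ is a finite union of rectangles, and its lexicographically smallest point in the enclosing box is a corner. Both cases contradict Theorem~\ref{thm:boundary}.
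\end{IEEEproof}

\section{Examples}

\emph{An $8\times8$ array.} The simulations of \cite{li} use this array with $\F=[0.3,0.4]\times[0.5,0.6]$. Their SDP gives a lower bound on the value of \eqref{eq:ANM}. By Corollary~\ref{cor:five}, the bound is strict for some data whenever the samples contain a translate of $\Omega_5$. It remains strict for some data after any fixed enlargement of the matrices, any finite set of further valid linear matrix inequalities, and any finite splitting into sub-bands.

\emph{Two antennas.} A receiver with two antennas and $N\ge3$ subcarriers gives a $2\times N$ array for angle and delay. With no prior, or a prior on the delay alone, \eqref{eq:LMI} yields an exact SDP. Excluding any interval of spatial frequencies, however short, leaves none.

\emph{The visible region.} For a planar array with equal spacing below half a wavelength on both axes, physical directions fill a disc in $\U^2$. By Corollary~\ref{cor:shape}, the covariance matrices of uncorrelated plane waves are not SDR, even for four sensors at the corners of a square.

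\emph{A convex hull in $\R^8$.} The corner argument applies unchanged to ordinary polynomials, with $\kappa=1$. Hence the convex hull of the vectors
\begin{equation*}
(x,y,x^2,xy,y^2,x^2y,xy^2,x^2y^2),\qquad(x,y)\in[0,1]^2,
\end{equation*}
is not SDR. Its projection onto the first five coordinates is SDR \cite{anstreicher}.

\section{Conclusions}

We have determined all rectangular arrays and product priors for which the MD-FS Vandermonde decomposition has a semidefinite description. They are the linear arrays, and the planar arrays with a free two-element axis. For the atomic norm, priors on two axes exclude an exact SDP on every array other than $2\times2$. Two cases of the atomic norm question are not decided here: the $2\times2$ array with both axes restricted, and arrays with $d\ge3$ and at most one non-simple axis. Our results are qualitative, and give no bound on the size of an SDP that approximates the norm to a given accuracy.

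\end{document}
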